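\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rob}{\mathrm{rob}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\ip}{\mathrm{int}}
\newcommand{\gap}{\mathrm{gap}}
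\newcommand{\sym}{\mathrm{sym}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\tvd}{\mathrm{tvd}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\vx}{\mathsf{v}}

\title{Approximate Replicability Stops at the Integrality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hopkins, Impagliazzo, and Ye showed that any binary PAC learner can be made \emph{approximately replicable}: two runs with independent samples and a shared seed label most of the distribution in the same way. We show that no such theorem holds in general once the loss of an example depends on several predictions, as it does in robust classification, ranking, and multiple-instance learning. We also determine exactly how much accuracy is lost.
\begin{enumerate}
\item \textbf{Characterization:} for every finite family of losses over finitely many labels, the best approximation factor that approximately (or pointwise) replicable learners attain on all classes of finite dimension is the integrality gap of the basic linear program.
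\item \textbf{Robust learning:} with $q$ labels, the best factor is $2-2/q$. Two labels cost nothing. With three, some class of Natarajan dimension at most two has no approximately replicable agnostic learner.
\item \textbf{Dichotomy:} if $\mathsf P\ne\mathsf{NP}$, approximate replicability costs no accuracy for a family of rational losses exactly when the associated valued constraint satisfaction problem is in $\mathsf P$.
\end{enumerate}
The lower bounds for learning are unconditional. They apply to improper learners with any sample size and unlimited shared randomness.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A learning algorithm is \emph{replicable} \cite{ILPS22} if two runs on independent samples $S,S'$, sharing a random seed $r$, usually return the same hypothesis. Even thresholds on the line cannot be learned in this way \cite{ALMM19,BGH23}. Hopkins, Impagliazzo, and Ye \cite{HIY25} therefore studied three relaxations. An algorithm is \emph{$(\rho,\gamma)$-approximately replicable} if
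\[
\forall \D:\quad \Pr_{S,S',r}\Big[\Pr_{x\sim\D_\X}\big[\A(S;r)(x)\ne\A(S';r)(x)\big]>\gamma\Big]\le\rho .
\]
It is \emph{$\rho$-pointwise replicable} if the runs disagree at each fixed $x$ with probability at most $\rho$. It is \emph{$\rho$-semi-replicable} if the runs also share an unlabeled sample and return different hypotheses with probability at most $\rho$.

Under each relaxation, every binary class of finite VC dimension becomes agnostically learnable \cite{HIY25}. For the first two, the proof is a black-box transformation: train many hypotheses, average their predictions, and round the average using the seed. Zhang \cite{Zha26} has since refined this approach to obtain the optimal pointwise sample complexity on countable domains. The transformation uses so little about the class that one might expect any learnable prediction problem to be learnable with approximate replicability.

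In this work we refute that expectation and find the exact limit of the transformation. An average of hypotheses is a feasible solution of a linear program, and rounding it may lose the integrality gap of that program. We prove that \emph{every} approximately replicable algorithm suffers this loss on some class, however it is designed.

\paragraph{Losses on Several Points}
The integrality gap is invisible in ordinary classification, where each example involves one prediction. We consider examples that involve $k$ predictions. Throughout, $Q=\{0,\dots,q-1\}$ is the set of labels and $q\ge2$.

\begin{definition}[Loss Family]
A loss family is a finite set $\Gamma$ of functions $\ell:Q^k\to[0,1]$. An example over a domain $\X$ is a tuple $(x_1,\dots,x_k,\ell)$ of $k$ distinct points and some $\ell\in\Gamma$. For a distribution $\D$ over examples, the error of $h:\X\to Q$ is
\[
\err_\D(h):=\E_{\D}\,\ell(h(x_1),\dots,h(x_k)),
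\]
and $\D_\X$ is the law of $x_j$ for a uniformly random $j\in[k]$.
\end{definition}

The function $\ell$ is the feedback that comes with the example. Taking $k=1$ and $\ell_y(c)=\ind[c\ne y]$ recovers classification. For larger $k$, the feedback may say that all the points deserve label $y$, that at least one is positive, or that $x_1$ outranks $x_2$. Without a replicability requirement, every class of finite Natarajan dimension (VC dimension, if $q=2$) is learnable under every $\Gamma$.

\paragraph{The Basic Linear Program}
We call a distribution $I$ of examples over a finite set $V$ an \emph{instance}. Its basic linear program gives each point a distribution over labels, and lets each example couple these distributions as it likes.

\begin{definition}[Integrality Gap]
For distributions $\mu_1,\dots,\mu_k$ on $Q$, let $\check\ell(\mu_1,\dots,\mu_k)$ be the minimum of $\E\,\ell(c_1,\dots,c_k)$ over all couplings with $c_j\sim\mu_j$. Define
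\[
\ip(I):=\min_{\phi:V\to Q}\err_I(\phi),\qquad
\lp(I):=\min_{\mu}\ \E_I\,\check\ell(\mu(v_1),\dots,\mu(v_k)),
\]
where $\mu$ assigns a distribution on $Q$ to each $v\in V$. The gap curve is $\gap_\Gamma(c):=\sup\{\ip(I):\lp(I)\le c\}$. The integrality gap $\kappa(\Gamma)$ is the least $\kappa\ge1$ with $\ip(I)\le\kappa\,\lp(I)$ for all $I$, and is $\infty$ if there is none.
\end{definition}

\subsection{Our Contributions}

Write $\opt:=\inf_{h\in\Hc}\err_\D(h)$. An $(\alpha,\beta)$-learner \emph{with factor $\kappa$} has error at most $\kappa\cdot\opt+\alpha$ with probability at least $1-\beta$, for every $\D$. It may output any function $\X\to Q$. When no factor is mentioned, $\kappa=1$. A class is approximately (or pointwise) replicably learnable with factor $\kappa$ if such learners exist for all positive values of the accuracy and replicability parameters. Table~\ref{tab} lists the factors we obtain.

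\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Problem} & \textbf{Best factor} & \textbf{Reference}\\ \hline
Binary classification & $1$ & \cite{HIY25}\\ \hline
Any loss family $\Gamma$ & $\kappa(\Gamma)$ & Corollary~\ref{cor:factor}\\ \hline
Robust classification, $q$ labels & $2-2/q$ & Theorem~\ref{thm:robust}\\ \hline
Multiple-instance learning, bags of size $k$ & $k$ & Proposition~\ref{prop:examples}\\ \hline
Pairwise ranking, $q$ score levels & $q/2$ & Proposition~\ref{prop:examples}\\ \hline
Label proportions, bags of size $2$ & $\infty$ & Proposition~\ref{prop:examples}\\ \hline
\end{tabular}
\caption{\small The best factor attainable on all classes of finite dimension (for robust classification, on all robustly learnable classes). It is the same for approximate and pointwise replicability. The lower bounds in the last four rows use classes of Natarajan dimension at most two.}
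\label{tab}
\end{table}

\paragraph{The Best Replicable Guarantee}
We first show that averaging and rounding reaches the gap curve for every loss family.

\begin{theorem}[Informal Theorem~\ref{thm:upper-formal}]\label{thm:upper}
Fix $\Gamma$. Any learner for $\Hc$ yields a $\rho$-pointwise replicable algorithm whose error is at most $\gap_\Gamma(\opt+\alpha)+\alpha$ with probability $1-\beta$. It calls the learner $\rho^{-2}\poly(1/\alpha,\log(1/\beta))$ times.
\end{theorem}

Our main result is that the gap curve cannot be beaten, even under the weaker requirement of approximate replicability.

\begin{theorem}\label{thm:lower}
For every loss family $\Gamma$ and instance $I$, there is a class $\Hc$ of finite Natarajan dimension on a countable domain with the following property. For every $\gamma>0$ and every $(0.1,\gamma)$-approximately replicable algorithm $\A$, of any sample size, there is a finitely supported $\D$ such that
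\[
\opt\le\lp(I)\qquad\text{and}\qquad\Pr\big[\err_\D(\A(S;r))\ge\ip(I)-5k\gamma\big]>0.1 .
\]
\end{theorem}

After adjusting the other constants, the replicability parameter $0.1$ can be replaced by any $\rho<1/2$ (Theorem~\ref{thm:template}). Together, the two theorems determine the best factor.

\begin{corollary}\label{cor:factor}
For a loss family $\Gamma$ and a real $\kappa\ge1$, the following are equivalent:
\begin{enumerate}
\item every class of finite Natarajan dimension is pointwise replicably learnable with factor $\kappa$;
\item every such class is approximately replicably learnable with factor $\kappa$;
\item $\kappa\ge\kappa(\Gamma)$.
\end{enumerate}
\end{corollary}

\paragraph{Robust Learning}
In adversarially robust classification, each point $x$ has a known set $U(x)\ni x$ of perturbations, and the error is
\[
\rob_\D(h):=\Pr_{(x,y)\sim\D}[\exists x'\in U(x):h(x')\ne y].
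\]
Here $\opt$ refers to robust error, while disagreement between runs is measured at the unperturbed point $x$, exactly as in \cite{HIY25}.

\begin{theorem}[Informal Theorems~\ref{thm:robust-ub} and~\ref{thm:robust-lb}]\label{thm:robust}
Every robust learner with $q$ labels can be made pointwise replicable with factor $2-2/q$ and polynomial overhead. For $q\ge3$, there is a robustly learnable class of Natarajan dimension at most two on which no approximately replicable learner achieves a smaller factor.
\end{theorem}

On the hard distributions, the class contains a hypothesis with robust accuracy $1/2$. An approximately replicable algorithm can guarantee only $1/q+O(\sqrt{q\gamma})$, which is essentially what a constant classifier achieves. For $q=2$ the theorem is a positive result. Binary VC classes are robustly learnable for every $U$ \cite{MHS19}, so on countable domains they are also robustly learnable with pointwise replicability.

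\paragraph{A Dichotomy}
The problem $\mathrm{VCSP}(\Gamma)$ asks for the minimum of a given sum of functions from $\Gamma$, each applied to a tuple of variables. Its complexity was classified in \cite{KTZ15,TZ16}. Although our learners are computationally unbounded, they meet the same boundary.

\begin{theorem}\label{thm:dichotomy}
Let $\Gamma$ be a loss family with rational values. Exactly one of the following holds.
\begin{enumerate}
\item Every class of finite Natarajan dimension is pointwise replicably learnable, and $\mathrm{VCSP}(\Gamma)$ is solvable in polynomial time.
\item Some class of Natarajan dimension at most three is not approximately replicably learnable, and $\mathrm{VCSP}(\Gamma)$ is NP-hard.
\end{enumerate}
\end{theorem}

\paragraph{Semi-Replicable Learning}
The third relaxation has no such limit. The covering argument of \cite{HIY25} gives a semi-replicable learner for every $\Gamma$ and every class of finite dimension (Proposition~\ref{prop:semi}). Thus the three relaxations, which admit the same learnable classes in binary classification, separate whenever $\kappa(\Gamma)>1$. A finite shared sample then gives exact agreement where no amount of shared randomness gives approximate agreement.

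\subsection{Technical Overview}

\subsubsection{Replicable Rounding}

Train $T$ hypotheses independently and let $\hat p(x)$ be the empirical distribution of their labels at $x$. As in \cite{HIY25}, this is stable between runs. It is also a solution of the linear program with value about $\opt$, since a random member of the ensemble supplies all the couplings. We sort the points into boundedly many cells, according to a randomly shifted grid on $\hat p(x)$ and a shared hash of $x$. The cells form a finite instance with nearly the same fractional value. Some labeling of the cells therefore meets the gap curve, and we select one replicably.

\subsubsection{The Lower Bound}

\paragraph{A First Attempt: Two Equally Good Hypotheses}
Take as points the six ordered pairs of distinct labels from $\{0,1,2\}$. An example picks a label $y$ and demands it either on both pairs that begin with $y$, or on both pairs that end with $y$. The hypotheses ``first entry'' and ``second entry'' each satisfy half of the examples. A hypothesis that ignores the order of a pair satisfies at most a third. So an accurate learner must break the symmetry that reverses pairs, and a replicable learner must break it the same way twice. Any integrality gap can be turned into a symmetry gap of this kind, for a suitable finite group $G$.

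On six points, of course, the learner can simply prefer the first entry. We might spread the distribution over many copies of the six points, each presented in a scrambled orientation. But if all scramblings are allowed, the class has unbounded dimension. If only a few are allowed, both runs can infer the orientation of one fixed copy and use it as a landmark.

\paragraph{Removing the Landmarks}
We place the copies along a route through a layered graph, similar to a butterfly network. The change of orientation from level $i$ to level $i+1$ is the entry $a_i[p_i]$ of a random table $a_i$ at a random pointer $p_i$. Vertices at levels up to $i$ reveal the table, and vertices at later levels reveal the pointer. Two vertices of a route determine everything between them, which keeps the dimension small. A sample lying on one side of step $i$, however, has almost no control over the orientation on the other side. Hence two runs whose samples lie on opposite sides break the symmetry in nearly uncorrelated ways.

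\paragraph{From Separated to Interleaved Samples}
The levels of two real samples are interleaved, and the runs then have a great deal of information in common. To show that they cannot use it, we represent the asymmetry of a run's output by a vector in a Hilbert space, indexed by the set of levels that the run sees. By Ramsey's theorem, there is a large set $L$ of levels on which the inner product of two such vectors depends, up to a small error, only on how their index sets interleave. Hilbert's inequality shows that it barely depends on the interleaving either. For distributions supported on $L$, interleaved samples are therefore no better than separated ones.

\subsection{Conclusion and Open Questions}

For the losses considered here, averaging and rounding gives the best accuracy that an approximately replicable algorithm can guarantee on all classes of finite dimension. This is a worst-case statement, and our hard classes are built for the purpose. We do not know whether a familiar class, such as multiclass linear predictors under norm-bounded perturbations, has a factor larger than one.

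Two quantitative questions also remain. The dimension in Theorem~\ref{thm:lower} depends on the instance, although dimension two suffices in all of our examples. Is $\kappa(\Gamma)$ always approached by classes of bounded dimension? And the degree of the polynomial in Theorem~\ref{thm:upper} grows with $q$. When $\kappa(\Gamma)=1$, is an overhead of $O(\rho^{-2})$ enough, as it is for binary classification \cite{Zha26}?

\subsection{Further Related Work}

\paragraph{Relaxed Replicability}
Approximate replicability was suggested in \cite{CMY23} and developed in \cite{HIY25}. Pointwise replicability has since been optimized in \cite{Zha26} and applied to algorithmic monoculture in \cite{CKR26}. The lower bounds of \cite{HIY25,Zha26} for these notions concern sample size or the need for a seed. The impossibility results of \cite{BGH23,CCMY24} concern exact outputs. We know of no earlier result ruling out improper, approximately replicable learning with shared randomness for a class of finite dimension over finitely many labels.

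\paragraph{Linear Programs and Symmetry}
The passage from integrality gaps to symmetric instances is known. It underlies the characterization in \cite{KTZ15}, and Ene, Vondr\'ak, and Wu \cite{EVW13} use it to relate the basic linear program to Vondr\'ak's symmetry gap \cite{Von13}. Rounding by discretizing a relaxation and searching the quotient is an idea of Raghavendra and Steurer \cite{RS09}. The basic linear program also governs other restricted models, such as constant-time algorithms \cite{Yos11}. The robust objective is that of edge-colored clustering \cite{AVB20}. Our robust example is a double cover of Veldt's gap instance \cite[Lemma 2.1]{Vel23}, and the factor $2-2/q$ goes back to Hochbaum's rounding for vertex cover \cite{Hoc83}. What is new here is a class of small dimension on which replicability forces symmetry.

\paragraph{Ramsey Arguments}
Ramsey's theorem was used to prove the impossibility of privately learning thresholds in \cite{ALMM19}. The fact that inner products cannot detect interleaving comes from the theory of stable Banach spaces \cite{KM81}; see also Kalton's interlacing graphs \cite{Kal07}. Lemma~\ref{lem:interleave} is a finite form of this fact, and we include a proof.

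\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$, and $\tvd$ denotes total variation distance. All domains are countable, and $\alpha,\beta,\rho\in(0,1)$.

\paragraph{Statistical Learning}
A class $\Hc\subseteq Q^\X$ \emph{shatters} a set if one can fix two distinct labels for each of its points so that every choice among these labels is realized by some $h\in\Hc$. The \emph{Natarajan dimension} is the largest size of a shattered set. A class of dimension $d$ has at most $(q^2t)^d$ restrictions to any $t$ points \cite{Nat89}, and hence at most $(q^2kt)^d$ loss vectors on any $t$ examples. By uniform convergence, empirical risk minimization is then an $(\alpha,\beta)$-learner under every $\Gamma$.

\paragraph{Replicability}
Let $\dist_\D(h,h'):=\Pr_{x\sim\D_\X}[h(x)\ne h'(x)]$. An algorithm has a fixed finite sample size, and its prediction at each point is a measurable function of its randomness. \emph{Two runs} always share the seed and use independent samples, and primes denote quantities of the second run. In lower bounds we also permit private coins, which are independent between runs. By Markov's inequality, a $\rho\gamma$-pointwise replicable algorithm is $(\rho,\gamma)$-approximately replicable \cite{HIY25}.

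\paragraph{Hilbert's Inequality}
The $M\times M$ matrix with entries $1/(j-i)$ off the diagonal and $0$ on it has operator norm at most $\pi$ (see \cite{MV74}). Applying this in each coordinate, vectors $x_1,\dots,x_M,y_1,\dots,y_M$ in the unit ball of a real Hilbert space satisfy
\begin{equation}\label{eq:hilbert}
\Big|\sum_{i\ne j}\frac{\langle x_i,y_j\rangle}{j-i}\Big|\le\pi M .
\end{equation}

\section{Replicable Rounding}

This section proves the upper bound. Theorem~\ref{thm:upper} follows from the statement below by rescaling the parameters.

\begin{theorem}[Formal Theorem~\ref{thm:upper}]\label{thm:upper-formal}
Fix $\Gamma$, and let $\A$ be an $(\alpha,\beta)$-learner for $\Hc$ on $m(\alpha,\beta)$ samples. There is a $2\rho$-pointwise replicable algorithm whose error is at most $\gap_\Gamma(\opt+2\alpha)+2\alpha$ with probability $1-3\beta$. It uses $T\cdot m(\alpha,\beta/T)+s$ samples, where $T,s\le\rho^{-2}\poly(1/\alpha,\log(1/\beta))$.
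\end{theorem}

We need to choose the same index in two runs whose lists of candidates are only close. The following lemma is a version of the robust hypothesis selection of \cite{HIY25}, which builds on \cite{GKM21}. We prove it in Appendix~\ref{app:select}.

\begin{lemma}[Selection]\label{lem:select}
Let $J$ be a finite set and $b:=\frac2\alpha\ln\frac{2|J|}\beta$. Suppose two runs hold jointly distributed families $(\lambda_j)_{j\in J}$ and $(\lambda'_j)_{j\in J}$ of functions from examples to $[0,1]$, and that for every example $z$,
\[
\Pr[\exists j:\lambda_j(z)\ne\lambda_j'(z)]\le\rho/(4b).
\]
With $s=\lceil32b^2\ln(2|J|)/\rho^2\rceil$ fresh examples and fresh shared randomness, each run can select an index $\hat\jmath$ so that:
\begin{enumerate}
\item (Replicability) $\Pr[\hat\jmath\ne\hat\jmath\,']\le\rho$.
\item (Accuracy) $\E_\D\lambda_{\hat\jmath}\le\min_j\E_\D\lambda_j+\alpha$ with probability $1-\beta$.
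\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{ReplicableRounding}$(\A,\alpha,\beta,\rho)$}\label{alg:round}
Set $R\gets\lceil kq/\alpha\rceil$, $n\gets\lceil k^2/\alpha\rceil$, $E\gets\lceil\log_2(1/\beta)\rceil$, $V\gets\{0,\dots,R\}^q\times[n]$, and $J\gets[E]\times Q^V$.\;
Set $T\gets\lceil32qk^2R^2b^2/\rho^2\rceil$, with $b$ as in Lemma~\ref{lem:select}.\;
Run $\A$ with independent seeds on $T$ fresh samples of size $m(\alpha,\beta/T)$, obtaining $h_1,\dots,h_T$. Let $\hat p_c(x)$ be the fraction of $t$ with $h_t(x)=c$.\;
From the shared seed, draw a uniform $u\in[0,1)$ and independent uniformly random functions $\chi_1,\dots,\chi_E:\X\to[n]$.\;
Define $\mathrm{cell}_e(x):=\big((\lfloor R\hat p_c(x)+u\rfloor)_{c\in Q},\ \chi_e(x)\big)\in V$.\;
For $j=(e,\phi)\in J$, let $\tilde h_j:=\phi\circ\mathrm{cell}_e$, and let $\lambda_j(z)$ be the loss of $\tilde h_j$ on $z$.\;
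\Return $\tilde h_{\hat\jmath}$, where $\hat\jmath$ is selected by Lemma~\ref{lem:select}.\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper-formal}]
We analyze Algorithm~\ref{alg:round}. The bounds on $T$ and $s$ follow from $\ln|J|=\ln E+n(R+1)^q\ln q$.

\paragraph{Replicability.}
Fix $x$ and let $p_c:=\Pr[h_1(x)=c]$. The differences $\ind[h_t(x)=c]-\ind[h'_t(x)=c]$ are independent over $t$, with mean zero and second moment at most $2p_c$. Hence $\E|\hat p_c(x)-\hat p'_c(x)|\le\sqrt{2p_c/T}$. Since $u$ is uniform, the runs put $x$ in different cells for some $e$ with probability at most
\[
R\sum_c\E|\hat p_c(x)-\hat p_c'(x)|\le R\sqrt{2q/T}\le\rho/(4kb).
\]
A union bound over the $k$ points of an example verifies the assumption of Lemma~\ref{lem:select}. The outputs agree at $x$ if its cells and the selected indices agree. As $b\ge1$, this fails with probability at most $2\rho$.

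\paragraph{Accuracy.}
With probability $1-\beta$, every $h_t$ has error at most $\opt+\alpha$. Say that an example \emph{collides} under $\chi_e$ if two of its points have the same hash value. The expected mass of colliding examples is at most $\binom k2/n\le\alpha/2$. By Markov's inequality and independence, with probability $1-2^{-E}\ge1-\beta$ some $e$ has colliding mass at most $\alpha$. Suppose both events hold, and fix this $e$.

Form an instance $I$ from $\D$ as follows. In an example that does not collide, replace each point by its cell. In a colliding example with loss $\ell$, replace the points by $k$ new points reserved for $\ell$. Restricting an optimal labeling of $I$ to $V$ gives
\[
\min_\phi\err_\D(\phi\circ\mathrm{cell}_e)\le\ip(I)+\alpha .
\]

To bound $\lp(I)$, give each nonempty cell the distribution $\hat p(x)$ of one of its points, and give the points reserved for $\ell$ labels that minimize $\ell$. Within a cell, $\hat p$ varies by at most $q/(2R)$ in total variation. The function $\check\ell$ is $1$-Lipschitz in total variation in each argument. Moreover,
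\[
\check\ell(\hat p(x_1),\dots,\hat p(x_k))\le\frac1T\sum_t\ell(h_t(x_1),\dots,h_t(x_k)),
\]
since a uniformly random $t$ defines a coupling. A colliding example costs $\min\ell$, which is also at most the right-hand side. Therefore $\lp(I)\le\opt+\alpha+kq/(2R)\le\opt+2\alpha$, and so $\ip(I)\le\gap_\Gamma(\opt+2\alpha)$. Selection adds $\alpha$ to the error and $\beta$ to the failure probability.
\end{proof}

\subsection{Semi-Replicable Learning}

For comparison, we record that the argument of \cite{HIY25}, which follows \cite{ABM19}, loses nothing for any loss family. An unlabeled example here is a tuple $(x_1,\dots,x_k)$ without its $\ell$.

\begin{proposition}\label{prop:semi}
Under every $\Gamma$, every class of finite Natarajan dimension has a $\rho$-semi-replicable $(2\alpha,2\beta)$-learner.
\end{proposition}

\begin{proof}
Let $d$ be the dimension. For $h,h'\in\Hc$, consider the set of tuples containing a point where $h\ne h'$. These sets have at most $(q^2kt)^{2d}$ traces on $t$ tuples, so they form a family of finite VC dimension. By the $\varepsilon$-net theorem \cite{HW87}, there is a $t$, independent of $\D$, such that with probability $1-\beta$ any two hypotheses agreeing on $t$ shared tuples have errors within $\alpha$. Fix one hypothesis for each restriction of $\Hc$ to the shared points. Both runs obtain the same list of at most $(q^2kt)^d$ hypotheses, and we apply Lemma~\ref{lem:select} to their losses.
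\end{proof}

\section{Lower Bounds for Approximate Replicability}

All of our lower bounds follow from one theorem about symmetric instances. We begin with the definitions needed to state it.

\begin{definition}[Template]
A template $(G,Y,f)$ consists of a finite group $G$ acting on a finite set $Y$, and a labeling $f:Y\to Q$. The group acts on functions on $Y$ by $(gF)(w):=F(g^{-1}w)$. The multiplicity of the template is the least $B\ge1$ such that, for each $w\in Y$ and each label $c\ne0$, at most $B$ distinct functions in $\{gf:g\in G\}$ take the value $c$ at $w$.
\end{definition}

An instance $\nu$ over $Y$ is \emph{invariant} if applying any fixed $g\in G$ to all points of a random example preserves its law. A \emph{profile} $F$ assigns a distribution on $Q$ to each $w\in Y$. Define
\[
\val(F):=\E_{(w_1,\dots,w_k,\ell)\sim\nu}\ \E_{c_j\sim F(w_j)}\ \ell(c_1,\dots,c_k),
\qquad
\sym(\nu):=\min\{\val(F):gF=F\ \ \forall g\},
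\]
where the $c_j$ are drawn independently. Suppose the points of each example lie in distinct orbits. Then $\sym(\nu)$ is the least error of a labeling that is constant on orbits, as one sees by drawing one label for each orbit independently.

\begin{theorem}\label{thm:template}
Let $2\rho+\beta<1$. There is a constant $C=C(\rho,\beta)$, with $C(0.1,0.1)=5$, for which the following holds. Every template $(G,Y,f)$ of multiplicity $B$ has an associated class $\Hc$ of Natarajan dimension at most $2+\log_2B$. For every loss family, every invariant instance $\nu$ over $Y$, every $\gamma>0$, and every $(\rho,\gamma)$-approximately replicable algorithm $\A$, there is a finitely supported $\D$ such that
\[
\opt\le\err_\nu(f)\qquad\text{and}\qquad\Pr\big[\err_\D(\A(S;r))\ge\sym(\nu)-Ck\gamma\big]>\beta .
\]
\end{theorem}

Before proving it, we derive the characterization.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
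The distributions $\mu(v)$ and the couplings in the definition of $\lp(I)$ jointly range over a rational polytope. So there is an optimal solution whose probabilities are all multiples of $1/M$, for some integer $M$. Let
\[
Y:=\{(v,c):v\in V,\ c\in Q^M\text{ has empirical distribution }\mu(v)\},\qquad f(v,c):=c_1 .
\]
The group $G=S_M$ acts by permuting the entries of $c$, and has one orbit for each $v\in V$.

To sample from $\nu$, draw $(v_1,\dots,v_k,\ell)\sim I$. Take a $k\times M$ matrix whose columns have the optimal coupling of this example as their empirical distribution, and permute the columns uniformly. If the resulting rows are $c^1,\dots,c^k$, output $((v_1,c^1),\dots,(v_k,c^k),\ell)$. This instance is invariant. The first column is distributed as the coupling, so $\err_\nu(f)=\lp(I)$. The points of each example lie in distinct orbits, and labelings that are constant on orbits are just labelings of $V$. Hence $\sym(\nu)=\ip(I)$, and Theorem~\ref{thm:template} applies.
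\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:factor}]
If $\kappa\ge\kappa(\Gamma)$, then $\gap_\Gamma(c)\le\kappa c$, so Theorem~\ref{thm:upper-formal} gives (1). Markov's inequality shows that (1) implies (2). If $\kappa<\kappa(\Gamma)$, some instance has $\ip(I)>\kappa\,\lp(I)$. Choose $\alpha,\gamma>0$ with $\kappa\,\lp(I)+\alpha<\ip(I)-5k\gamma$. Theorem~\ref{thm:lower} then contradicts (2).
\end{proof}

\subsection{The Hard Class}

Fix a template. A \emph{route} $\omega$ of length $N\ge2$ consists of tables $a_1,\dots,a_{N-1}\in G^N$, pointers $p_1,\dots,p_{N-1}\in[N]$, and an element $g_1\in G$. Its \emph{vertices} $\vx_1,\dots,\vx_N$ and \emph{orientations} $g_1,\dots,g_N$ are given by
\[
\vx_i:=(N,\,i;\ p_1,\dots,p_{i-1};\ a_i,\dots,a_{N-1}),\qquad g_{i+1}:=a_i[p_i]\,g_i .
\]
We call $i$ the \emph{level} of $\vx_i$. The domain $\X$ is the countable set of pairs $(\vx,w)$, where $\vx$ is a vertex of some route of any length and $w\in Y$. Each route defines a hypothesis
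\[
h_\omega(\vx,w):=\begin{cases}(g_if)(w)&\text{if $\vx$ is the vertex $\vx_i$ of $\omega$},\\ 0&\text{if $\vx$ is not a vertex of $\omega$}.\end{cases}
\]
Let $\Hc$ be the class of all $h_\omega$.

\begin{lemma}\label{lem:dimension}
$\Hc$ has Natarajan dimension at most $2+\log_2B$.
\end{lemma}

\begin{proof}
Let $S$ be shattered, with $|S|\ge2$. For each $x\in S$, one of its two labels is nonzero; call it $c_x$. Some hypothesis takes all the values $c_x$, so the vertices of all points of $S$ lie on one route $\omega$. Choose distinct points $x^-=(\vx_i,w^-)$ and $x^+=(\vx_j,w^+)$ of $S$ with the least and greatest level, respectively.

Let $\omega'$ be any route whose hypothesis takes the values $c_{x^-}$ and $c_{x^+}$ at these two points. Then $\omega'$ passes through $\vx_i$ and $\vx_j$. It therefore shares with $\omega$ the tables $a_s$ for $s\ge i$ and the pointers $p_s$ for $s<j$. For $i\le s\le j$, it follows that $\vx_s'=\vx_s$ and $g_s'=g_sg_i^{-1}g_i'$. Thus the restriction of $h_{\omega'}$ to $S$ is determined by the function $g_i'f$. This function takes the nonzero value $c_{x^-}$ at $w^-$, so there are at most $B$ such restrictions. Shattering requires $2^{|S|-2}$ of them.
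\end{proof}

\paragraph{The Hard Distributions.}
Fix an invariant instance $\nu$. A route of length $N$ embeds $[N]\times Y$ into $\X$ by
\[
e_\omega(i,w):=(\vx_i,\,g_iw).
\]
For nonempty $L\subseteq[N]$, define $\D_{\omega,L}$ as follows. Draw $(w_1,\dots,w_k,\ell)\sim\nu$ and independent uniform levels $i_1,\dots,i_k\in L$, and output $(e_\omega(i_1,w_1),\dots,e_\omega(i_k,w_k),\ell)$. Since $h_\omega(e_\omega(i,w))=f(w)$, each of these distributions has $\opt\le\err_\nu(f)$.

Given $\omega$ and $L$, the \emph{profile of} an arbitrary $h:\X\to Q$ maps $w$ to the law of $h(e_\omega(i,w))$ for a uniform $i\in L$. We compare profiles by
\[
d(F,F'):=\E_{w}\,\tvd(F(w),F'(w)),
\]
where $w$ is a uniformly chosen point of an example from $\nu$. This is a pseudometric, it is convex in each argument, and $d(gF,gF')=d(F,F')$ by invariance of $\nu$. Changing one argument of $\ell$ at a time shows that $|\val(F)-\val(F')|\le k\,d(F,F')$. Finally, if $F,F'$ are the profiles of $h,h'$ and $\D=\D_{\omega,L}$, then
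\begin{equation}\label{eq:profile}
\err_\D(h)=\val(F),\qquad d(F,F')\le\dist_\D(h,h').
\end{equation}
The equality uses the independence of the $k$ levels. The inequality couples $F(w)$ and $F'(w)$ through a common level.

The next proposition is the heart of the proof. It says that the profile of one run is no more similar to that of another run than to a random translate of itself. It makes no assumption on the algorithm.

\begin{proposition}[No Symmetry Breaking]\label{prop:symmetry}
Let $\A$ be any algorithm, let $\tau,\varepsilon>0$, and put $K(F,F'):=e^{-d(F,F')/\tau}$. There are $N$ and $L\subseteq[N]$ for which the following holds. Draw a uniform route $\omega$ of length $N$, and let $F,F'$ be the profiles of the outputs of two runs on $\D_{\omega,L}$. Then, for an independent uniform $g\in G$,
\[
\E\,K(F,F')\le\E\,K(F,gF)+\varepsilon .
\]
\end{proposition}

We prove it in Section~\ref{sec:symmetry}, after using it to finish the lower bound.

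\begin{proof}[Proof of Theorem~\ref{thm:template}]
Since $1-\rho>(1+\beta)/2$, we can choose $\lambda$ and then $C$ so large that
\begin{equation}\label{eq:constants}
(1-\rho)e^{-1/\lambda}>\beta+(1-\beta)\frac{1+e^{-C/\lambda}}2 .
\end{equation}
For $\rho=\beta=0.1$ we take $\lambda=4$ and $C=5$: the left side exceeds $0.70$ and the right side is below $0.68$. Apply Proposition~\ref{prop:symmetry} with $\tau=\lambda\gamma$ and with $\varepsilon$ less than the slack in \eqref{eq:constants}. By \eqref{eq:profile} and approximate replicability, $\E K(F,F')\ge(1-\rho)e^{-1/\lambda}$.

Suppose that no $\D_{\omega,L}$ satisfies the conclusion. Then $\val(F)<\sym(\nu)-Ck\gamma$ with probability at least $1-\beta$. Fix such an $F$. The average $\bar F:=\E_g\,gF$ is fixed by $G$, so
\[
Ck\gamma<\val(\bar F)-\val(F)\le k\,d(F,\bar F)\le k\,\E_g\,d(F,gF).
\]
Thus $d(F,g_0F)>C\gamma$ for some $g_0$. For every $g$, the triangle inequality gives
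\[
d(F,gF)+d(F,gg_0F)\ge d(gF,gg_0F)>C\gamma .
\]
Now $gg_0$ is uniform when $g$ is, and $e^{-x}+e^{-y}\le1+e^{-x-y}$ for $x,y\ge0$. Hence $\E_gK(F,gF)\le(1+e^{-C/\lambda})/2$. For all other $F$ we use $K\le1$. It follows that $\E K(F,gF)$ is at most the right side of \eqref{eq:constants}, which contradicts Proposition~\ref{prop:symmetry}.
\end{proof}

\subsection{Two Runs Cannot Break Symmetry Together}\label{sec:symmetry}

We use the following lemma, proved in Section~\ref{sec:interleave}. It is important that $N_0$ does not depend on the space or the vectors.

\begin{lemma}[Interleaving]\label{lem:interleave}
For all $m,s\ge1$ and $\delta>0$ there is an $N_0$ with the following property. Let $N\ge N_0$, and assign to each $m$-element set $W\subseteq[N]$ a vector $u_W$ in the unit ball of a real Hilbert space. Then there is a set $L\subseteq[N]$ with $|L|\ge\max(s,2m)$ such that the numbers $\langle u_W,u_{W'}\rangle$, over all disjoint $m$-element sets $W,W'\subseteq L$, are within $\delta$ of one another.
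\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:symmetry}]
Let $n$ be the sample size of $\A$, and set
\[
\delta:=\varepsilon/7,\qquad t:=\lceil q/(\delta\tau)^2\rceil,\qquad m:=kn+t,\qquad s:=\lceil2m^2/\delta\rceil .
\]
Fix $N\ge\max(N_0(m,s,\delta),\delta^{-2})$. We choose $L$ only in the last step.

\paragraph{Step 1: Describing a run by finitely many levels.}
Given a route $\omega$, a seed $r$, and levels $\mathbf i=(i_1,\dots,i_m)\in[N]^m$, define a random profile $\hat F$ as follows. Draw $n$ examples from $\nu$, and embed their $kn$ points by $e_\omega$ at levels $i_1,\dots,i_{kn}$. Run $\A$ on this sample with seed $r$, obtaining $h$. Let $\hat F(w)$ be the empirical distribution of $h(e_\omega(i_j,w))$ over the last $t$ indices $j$.

For any $L$, if $\mathbf i$ is uniform in $L^m$, then $h$ is the output of a run on $\D_{\omega,L}$. The last $t$ levels are independent of $h$, so its true profile $F$ satisfies $\E\,d(\hat F,F)\le\frac12\sqrt{q/t}\le\delta\tau$. Generate both runs in this way, using independent $\mathbf i,\mathbf i'$. Since $K$ is $1/\tau$-Lipschitz in each argument, replacing $F,F'$ by $\hat F,\hat F'$ changes each side of the desired inequality by at most $2\delta$. It suffices to find $L$ with
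\begin{equation}\label{eq:goal}
\E\,K(\hat F,\hat F')\le\E\,K(\hat F,g\hat F)+3\delta .
\end{equation}

\paragraph{Step 2: Isolating the asymmetric part.}
The profile $\hat F$ lies in the finite set $\mathcal F$ of profiles whose probabilities are multiples of $1/t$, and $G$ acts on $\mathcal F$. Because $d$ is a weighted $\ell_1$ distance, $K$ is a product of kernels of the form $e^{-c|x-y|}$ with $c\ge0$, and is therefore positive semidefinite. So there are unit vectors $\Phi(F)$ for $F\in\mathcal F$, spanning a Euclidean space $\mathcal E$, with $\langle\Phi(F),\Phi(F')\rangle=K(F,F')$.

Since $K(gF,gF')=K(F,F')$, the rule $O_g\Phi(F):=\Phi(gF)$ defines an orthogonal representation of $G$ on $\mathcal E$. Its average $P:=\E_gO_g$ is an orthogonal projection that commutes with every $O_g$. Put $\Psi(F):=\Phi(F)-P\Phi(F)$. Then $\|\Psi(F)\|\le1$, $P\Psi(F)=0$, and $\Psi(gF)=O_g\Psi(F)$. We have
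\[
K(\hat F,\hat F')=\langle P\Phi(\hat F),P\Phi(\hat F')\rangle+\langle\Psi(\hat F),\Psi(\hat F')\rangle .
\]
As $\hat F$ and $\hat F'$ have the same law, Cauchy--Schwarz bounds the expectation of the first term by
\[
\E\|P\Phi(\hat F)\|^2=\E\langle\Phi(\hat F),P\Phi(\hat F)\rangle=\E\,K(\hat F,g\hat F).
\]
It remains to make the expectation of the second term at most $3\delta$.

For an $m$-element set $W\subseteq[N]$, define
\[
u_W(\omega,r):=\E\big[\Psi(\hat F)\mid\omega,r\big],
\]
where $\mathbf i$ is a uniformly random ordering of $W$. The expectation is over this ordering, the examples from $\nu$, and any private coins. We regard $u_W$ as a vector in the Hilbert space of square-integrable $\mathcal E$-valued functions of the independent pair $(\omega,r)$. It has norm at most one, and it does not depend on $L$.

\paragraph{Step 3: Separated sets are nearly orthogonal.}
We claim that
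\begin{equation}\label{eq:separated}
\max W\le i<\min W'\quad\Longrightarrow\quad\langle u_W,u_{W'}\rangle\le N^{-1/2}\le\delta .
\end{equation}
A uniform route can be sampled by drawing the tables, the pointers, and $g_i$ independently and uniformly. Condition on $r$ and on $(a_j,p_j)$ for all $j\ne i$. This leaves $a_i$, $p_i$, and $g_i$ random.

For a level $j\le i$, the vertex $\vx_j$ is now a function of $a_i$ alone, and $g_j=\sigma_jg_i$ for a fixed $\sigma_j\in G$. Thus $e_\omega(j,w)=(\vx_j,\sigma_jg_iw)$. Since $\nu$ is invariant, the law of a sample embedded at these levels does not depend on $g_i$, and neither does the law of $h$. Let $\hat F_0$ denote the profile obtained when $g_i$ is the identity. For general $g_i$, the profile $\hat F$ is distributed as $w\mapsto\hat F_0(g_iw)$, that is, as $g_i^{-1}\hat F_0$. Consequently
\[
u_W(\omega,r)=O_{g_i}^{-1}\,\xi(a_i)
\]
for a function $\xi$ with values in the unit ball of $\ker P$.

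For a level $j>i$, the vertex $\vx_j$ is a function of $p_i$ alone, and $g_j=\sigma_jg_{i+1}$ for a fixed $\sigma_j$. The same reasoning gives
\[
u_{W'}(\omega,r)=O_{g_{i+1}}^{-1}\,\xi'(p_i)=O_{g_i}^{-1}\,O_{a_i[p_i]}^{-1}\,\xi'(p_i),
\]
where $\xi'$ also takes values in the unit ball of $\ker P$. The common factor $O_{g_i}^{-1}$ cancels in the inner product, whose conditional expectation is therefore
\[
\E_{a_i}\Big\langle\xi(a_i),\ \frac1N\sum_{p=1}^NO_{a_i[p]}^{-1}\xi'(p)\Big\rangle
\le\Big(\E_{a_i}\Big\|\frac1N\sum_{p=1}^NO_{a_i[p]}^{-1}\xi'(p)\Big\|^2\Big)^{1/2}\le N^{-1/2}.
\]
The last inequality holds because the $N$ summands are independent, have norm at most one, and have mean $P\xi'(p)=0$. Averaging over the conditioning proves \eqref{eq:separated}.

\paragraph{Step 4: Choosing the levels.}
Apply Lemma~\ref{lem:interleave} to the vectors $u_W$ to obtain $L$. This set contains a separated pair, so \eqref{eq:separated} gives $\langle u_W,u_{W'}\rangle\le2\delta$ for \emph{all} disjoint $W,W'\subseteq L$.

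The $2m$ entries of $\mathbf i,\mathbf i'\in L^m$ are distinct except with probability at most $2m^2/s\le\delta$. Condition on their being distinct, with underlying sets $W$ and $W'$. Given also $(\omega,r)$, the profiles $\hat F,\hat F'$ are independent. Hence the conditional expectation of $\langle\Psi(\hat F),\Psi(\hat F')\rangle$ given $W,W'$ is $\langle u_W,u_{W'}\rangle\le2\delta$. When the entries are not distinct, the inner product is at most one. Its overall expectation is thus at most $3\delta$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Inner Products Do Not Detect Interleaving}\label{sec:interleave}

\begin{proof}[Proof of Lemma~\ref{lem:interleave}]
Let $\eta:=\delta/(2m^2+1)$. Choose $M\ge2$ with $\pi/(H_M-1)\le\eta$, where $H_M$ is the $M$th harmonic number. A \emph{pattern} is a word with $m$ letters $\mathtt A$ and $m$ letters $\mathtt B$. It splits any $2m$-element subset of $[N]$, read in increasing order, into a pair $(W,W')$.

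Color each $2m$-element set by the list of integers $\lfloor\langle u_W,u_{W'}\rangle/\eta\rfloor$, with one entry for each pattern. The number of colors is bounded in terms of $m$ and $\eta$. By Ramsey's theorem, if $N$ is large enough in terms of $m,s,\delta$, there is a set $L$ of size $\max(s,2m+M)$ whose $2m$-element subsets all have one color. So each pattern $\sigma$ has a number $c_\sigma$ such that $\langle u_W,u_{W'}\rangle\in[c_\sigma,c_\sigma+\eta)$ whenever $W,W'\subseteq L$ form that pattern.

Suppose $\sigma'$ is obtained from $\sigma$ by changing $\mathtt{AB}$ to $\mathtt{BA}$ at positions $e,e+1$. Choose from $L$, in increasing order, first $e-1$ elements, then elements $z_1<\dots<z_M$, and then $2m-e-1$ more. Distribute the first and last groups into sets $W_0,W_0'$ according to the letters that $\sigma$ and $\sigma'$ share. Put $x_i:=u_{W_0\cup\{z_i\}}$ and $y_j:=u_{W_0'\cup\{z_j\}}$.

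For $i<j$, the index sets of $(x_i,y_j)$ form the pattern $\sigma$, and those of $(x_j,y_i)$ form $\sigma'$. Therefore $\langle x_i,y_j\rangle-\langle x_j,y_i\rangle$ is within $\eta$ of $c_\sigma-c_{\sigma'}$. Since $\sum_{i<j}1/(j-i)=M(H_M-1)$, inequality \eqref{eq:hilbert} yields
\[
\big(|c_\sigma-c_{\sigma'}|-\eta\big)\,M(H_M-1)\le\Big|\sum_{i<j}\frac{\langle x_i,y_j\rangle-\langle x_j,y_i\rangle}{j-i}\Big|\le\pi M .
\]
Hence $|c_\sigma-c_{\sigma'}|\le2\eta$. Any two patterns are connected by at most $m^2$ adjacent swaps, so any two of the inner products differ by at most $(2m^2+1)\eta=\delta$.
\end{proof}

\section{Robust Learning}

We now prove Theorem~\ref{thm:robust}. The upper bound needs a separate argument because perturbation sets may be infinite. The lower bound needs one because disagreement is measured only at unperturbed points.

\subsection{The Algorithm}

\begin{theorem}\label{thm:robust-ub}
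Let $U$ be arbitrary, and let $\A$ be a robust $(\alpha,\beta)$-learner for $\Hc\subseteq Q^\X$ on $m(\alpha,\beta)$ samples. There is a $2\rho$-pointwise replicable algorithm with robust error at most $(2-2/q)\,\opt+4\alpha$ with probability $1-2\beta$. It uses $T\cdot m(\alpha,\beta/T)+s$ samples, where $T,s\le\rho^{-2}\poly(q,1/\alpha,\log(1/\beta))$.
\end{theorem}

\begin{proof}
Set $R:=\lceil1/\alpha\rceil$, $J:=Q\times\{0,\dots,R-1\}$, and $T:=\lceil(16qRb/\rho)^2\rceil$, with $b$ as in Lemma~\ref{lem:select}. Compute $h_1,\dots,h_T$ and $\hat p$ as in Algorithm~\ref{alg:round}. Draw a shared uniform $u\in[0,1)$, and let $\theta_i:=(i+u)/(2R)<1/2$.

For $j=(c,i)\in J$, define $\tilde h_j(x)$ to be the label $y\ne c$ with $\hat p_y(x)>1-\theta_i$ if there is one, and $c$ otherwise. At most one label can exceed this threshold. If $\hat p_c(x)>\theta_i$, then no $y\ne c$ does, and $\tilde h_j(x)=c$. Hence the robust loss of $\tilde h_j$ on $(x,y)$ is at most
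\[
\lambda_j(x,y):=\begin{cases}\ind[\hat m(x,y)\le\theta_i]&y=c,\\ \ind[\hat m(x,y)\le1-\theta_i]&y\ne c,\end{cases}
\qquad\text{where }\hat m(x,y):=\min_{x'\in U(x)}\hat p_y(x').
\]
We apply Lemma~\ref{lem:select} to these functions and return $\tilde h_{\hat\jmath}$.

\paragraph{Replicability.}
Changing one $h_t$ moves $\hat m(x,y)$ by at most $1/T$, whatever the size of $U(x)$. By the Efron--Stein inequality, its variance given the seeds is at most $1/(2T)$, so $\E|\hat m-\hat m'|\le T^{-1/2}$. The same bound holds for each $\hat p_y(x)$. The thresholds $\theta_i$ and $1-\theta_i$ lie in two uniformly shifted grids of spacing $1/(2R)$. So for each of these quantities, some threshold separates its two values with probability at most $4R/\sqrt T\le\rho/(4qb)$. This verifies the assumption of Lemma~\ref{lem:select}. A union bound over $y$ also shows that $\tilde h_j(x)=\tilde h_j'(x)$ for all $j$, except with probability $\rho$. Including the selection step, the runs disagree at $x$ with probability at most $2\rho$.

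\paragraph{Accuracy.}
Fix $(x,y)$ and let $e:=1-\hat m(x,y)$. This is at most the average robust loss of $h_1,\dots,h_T$ on $(x,y)$. Counting thresholds and using $1/q\le(q-1)/q$ gives
\[
\frac1{|J|}\sum_j\lambda_j(x,y)\le\frac{q-1}q\min(1,2e)+\frac1q(2e-1)_++\frac1R\le\Big(2-\frac2q\Big)e+\alpha .
\]
With probability $1-\beta$, all $h_t$ have robust error at most $\opt+\alpha$. In that case $\min_j\E_\D\lambda_j\le(2-2/q)\opt+3\alpha$, and selection adds at most $\alpha$ except with probability $\beta$.
\end{proof}

\subsection{Lower Bound for Robust Learning}

\begin{theorem}\label{thm:robust-lb}
For each $q\ge3$ there are a class of Natarajan dimension at most two and perturbation sets of size at most $q$ with the following properties. The class is robustly learnable. For every $\gamma>0$ and every $(0.1,\gamma)$-approximately replicable algorithm, there is a distribution with $\opt\le1/2$ on which the robust error is at least $1-1/q-5\sqrt{q\gamma}$ with probability greater than $0.1$.
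\end{theorem}

\begin{proof}
Let $k:=q-1$. For $y\in Q$, let $\ell_y:Q^k\to\{0,1\}$ indicate that some argument differs from $y$. Let $Y$ be the set of ordered pairs of distinct labels, let $G=\Z_2$ reverse pairs, and let $f(c,c'):=c$. The two translates of $f$ differ everywhere, so the multiplicity is one.

The instance $\nu$ picks $y$ uniformly and applies $\ell_y$ to either $((y,c))_{c\ne y}$ or $((c,y))_{c\ne y}$, with equal probability. It is invariant, and $\err_\nu(f)=1/2$. The points of each example lie in distinct orbits. A labeling that is constant on orbits cannot satisfy examples for two different labels $y,y'$, since both involve the orbit of $(y,y')$. Hence $\sym(\nu)\ge1-1/q$. Let $\Hc\subseteq Q^\X$ be the class of Theorem~\ref{thm:template}.

We enlarge $\X$ by adding each example $z=(x_1,\dots,x_k,\ell_y)$ as a new point, and extend every hypothesis by $h(z):=y$. All hypotheses agree on the new points, so the dimension is still at most two. Set $U(z):=\{z,x_1,\dots,x_k\}$, and $U(x):=\{x\}$ for $x\in\X$. The robust losses on $t$ examples depend on at most $qt$ points, so robust empirical risk minimization learns the class.

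Let $\theta:=\sqrt{5q\gamma}$. We may assume $\theta<1$, since otherwise the claimed error bound is negative. Convert an example $z=(x_1,\dots,x_k,\ell_y)$ into a labeled point as follows: with probability $1-\theta$ output $(z,y)$, and otherwise output $(x_j,y)$ for a uniform $j$. This sends each distribution $\D$ to a distribution $\D^+$. For all functions $h,h'$ on the enlarged domain,
\[
\dist_\D(h,h')\le\dist_{\D^+}(h,h')/\theta,\qquad\rob_{\D^+}(h)\ge(1-\theta)\,\err_\D(h)\ge\err_\D(h)-\theta .
\]
For $h$ in the class we also have $\rob_{\D^+}(h)\le\err_\D(h)$.

Given a $(0.1,\gamma)$-approximately replicable robust algorithm, convert each example using private coins, run the algorithm, and restrict its output to $\X$. The result is $(0.1,\gamma/\theta)$-approximately replicable. Take the distribution $\D$ that Theorem~\ref{thm:template} provides for it. Then $\D^+$ has $\opt\le1/2$, and with probability greater than $0.1$ the robust error is at least
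\[
1-\frac1q-\frac{5k\gamma}\theta-\theta\ge1-\frac1q-2\sqrt{5q\gamma}\ge1-\frac1q-5\sqrt{q\gamma}. \qedhere
\]
\end{proof}

\section{The Dichotomy}

Instances of $\mathrm{VCSP}(\Gamma)$ correspond to our instances with rational weights, except that a tuple may repeat a point. The formulas for $\ip$ and $\lp$ still make sense, and we say that the linear program \emph{solves} $\Gamma$ if they agree on all such instances. A \emph{binary symmetric fractional polymorphism} of $\Gamma$ is a distribution over commutative operations $\phi:Q^2\to Q$ such that, for all $\ell\in\Gamma$ and $c,c'\in Q^k$,
\[
\E_\phi\,\ell(\phi(c_1,c_1'),\dots,\phi(c_k,c_k'))\le\tfrac12\big(\ell(c)+\ell(c')\big).
\]

\begin{theorem}[{\cite[Theorem 5]{KTZ15} and \cite{TZ16}}]\label{thm:ktz}
Let $\Gamma$ be a finite family of rational-valued functions over a finite label set. The linear program solves $\Gamma$ if and only if $\Gamma$ has a binary symmetric fractional polymorphism. If it has none, then $\mathrm{VCSP}(\Gamma)$ is NP-hard.
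\end{theorem}

We first check that repeated points do not affect exactness.

\begin{lemma}\label{lem:repeats}
The linear program solves $\Gamma$ if and only if $\kappa(\Gamma)=1$.
\end{lemma}

\begin{proof}
The forward direction holds because $\ip$ and $\lp$ are continuous in the weights. Conversely, suppose $\kappa(\Gamma)=1$, and let $I$ be an instance on $V$ that may repeat points. For a finite set $W$ with $|W|\ge k$, define $I_W$ on $V\times W$ by attaching uniformly random distinct elements of $W$ to the $k$ points of an example. This instance has no repeats. We have $\lp(I_W)=\lp(I)$: one inequality copies a solution of $I$, and the other averages a solution over $W$ and uses the joint convexity of $\check\ell$.

Take $|W|=kq^{|V|}$ and a labeling of $I_W$ with error $\lp(I)$. This error is the average of the errors on $I_{W'}$ over the $k$-element sets $W'\subseteq W$. Each of those is at least $\lp(I)$, so all are equal to $\lp(I)$. By the pigeonhole principle, some $k$ copies of $V$ are labeled identically. Their common labeling has error $\lp(I)$ on $I$.
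\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The two alternatives are incompatible, since pointwise replicable learnability implies approximately replicable learnability. If $\kappa(\Gamma)=1$, the first holds by Corollary~\ref{cor:factor} and Lemma~\ref{lem:repeats}. If $\kappa(\Gamma)>1$, then $\mathrm{VCSP}(\Gamma)$ is NP-hard by Lemma~\ref{lem:repeats} and Theorem~\ref{thm:ktz}. It remains to show that if all classes of dimension at most three are approximately replicably learnable, then $\kappa(\Gamma)=1$.

Fix $n\ge k$. Let $Y:=Q^2\times[n]$, let $\Z_2$ exchange the two labels, and let $f(c,c',i):=c$. The multiplicity is at most two, so the associated class has dimension at most three. Letting $\alpha,\gamma\to0$ in Theorem~\ref{thm:template} shows that $\sym(\nu)\le\err_\nu(f)$ for every invariant $\nu$.

A \emph{test} consists of $\ell\in\Gamma$, distinct $i_1,\dots,i_k\in[n]$, and $c,c'\in Q^k$. A distribution over tests defines an invariant instance $\nu$, which applies $\ell$ to $((c_j,c_j',i_j))_j$ or to $((c'_j,c_j,i_j))_j$ with equal probability. Here $\err_\nu(f)=\frac12\E[\ell(c)+\ell(c')]$. The points of an example lie in distinct orbits, so $\sym(\nu)$ is attained by a labeling that is constant on orbits. Such a labeling is a tuple $(\phi_1,\dots,\phi_n)$ of commutative operations. By the minimax theorem, there is a distribution over these tuples such that, for every test,
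\[
\E\,\ell(\phi_{i_1}(c_1,c_1'),\dots,\phi_{i_k}(c_k,c_k'))\le\tfrac12\big(\ell(c)+\ell(c')\big).
\]

Let $\Gamma_n$ be the family over the label set $Q^n$ consisting of the functions
\[
\ell_{i_1,\dots,i_k}(y_1,\dots,y_k):=\ell(y_1[i_1],\dots,y_k[i_k]),\qquad\ell\in\Gamma,\ \ i_1,\dots,i_k\text{ distinct}.
\]
Applying $(\phi_1,\dots,\phi_n)$ coordinatewise gives a binary symmetric fractional polymorphism of $\Gamma_n$. By Theorem~\ref{thm:ktz} and Lemma~\ref{lem:repeats}, $\kappa(\Gamma_n)=1$. Given an instance $I$ of $\Gamma$ on $[n]$, replace the loss in each example $(i_1,\dots,i_k,\ell)$ by $\ell_{i_1,\dots,i_k}$. Only coordinate $i$ of the label of point $i$ is ever read, so neither $\ip$ nor $\lp$ changes. Thus $\ip(I)=\lp(I)$. Since $n$ was arbitrary, $\kappa(\Gamma)=1$.
\end{proof}

\begin{thebibliography}{CCMY24}
\small
\bibitem[ABM19]{ABM19} N. Alon, R. Bassily, and S. Moran. Limits of private learning with access to public data. In \emph{NeurIPS}, 2019.
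\bibitem[ALMM19]{ALMM19} N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.
\bibitem[AVB20]{AVB20} I. Amburg, N. Veldt, and A. Benson. Clustering in graphs and hypergraphs with categorical edge labels. In \emph{The Web Conference}, 2020.
\bibitem[BGH$^+$23]{BGH23} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.
\bibitem[CCMY24]{CCMY24} Z. Chase, B. Chornomaz, S. Moran, and A. Yehudayoff. Local Borsuk--Ulam, stability, and replicability. In \emph{STOC}, 2024.
\bibitem[CKR26]{CKR26} L. Cohen, J. Kleinberg, and O. Reingold. Monoculture robust learning. arXiv:2611.24881, 2026.
\bibitem[CMY23]{CMY23} Z. Chase, S. Moran, and A. Yehudayoff. Replicability and stability in learning. arXiv:2304.03757, 2023.
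\bibitem[DLL97]{DLL97} T. Dietterich, R. Lathrop, and T. Lozano-P\'erez. Solving the multiple instance problem with axis-parallel rectangles. \emph{Artificial Intelligence}, 89, 1997.
\bibitem[EVW13]{EVW13} A. Ene, J. Vondr\'ak, and Y. Wu. Local distribution and the symmetry gap: Approximability of multiway partitioning problems. In \emph{SODA}, 2013.
\bibitem[GKM21]{GKM21} B. Ghazi, R. Kumar, and P. Manurangsi. User-level differentially private learning via correlated sampling. In \emph{NeurIPS}, 2021.
\bibitem[HIY25]{HIY25} M. Hopkins, R. Impagliazzo, and C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.
\bibitem[Hoc83]{Hoc83} D. Hochbaum. Efficient bounds for the stable set, vertex cover and set packing problems. \emph{Discrete Applied Mathematics}, 6, 1983.
\bibitem[HW87]{HW87} D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2, 1987.
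\bibitem[ILPS22]{ILPS22} R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.
\bibitem[Kal07]{Kal07} N. Kalton. Coarse and uniform embeddings into reflexive spaces. \emph{Quarterly Journal of Mathematics}, 58, 2007.
\bibitem[KM81]{KM81} J.-L. Krivine and B. Maurey. Espaces de Banach stables. \emph{Israel Journal of Mathematics}, 39, 1981.
\bibitem[KT\v Z15]{KTZ15} V. Kolmogorov, J. Thapper, and S. \v Zivn\'y. The power of linear programming for general-valued CSPs. \emph{SIAM Journal on Computing}, 44, 2015. arXiv:1311.4219.
\bibitem[MHS19]{MHS19} O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}, 2019.
\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem[MV74]{MV74} H. Montgomery and R. Vaughan. Hilbert's inequality. \emph{Journal of the London Mathematical Society} (2), 8, 1974.
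\bibitem[Nat89]{Nat89} B. Natarajan. On learning sets and functions. \emph{Machine Learning}, 4, 1989.
\bibitem[RS09]{RS09} P. Raghavendra and D. Steurer. How to round any CSP. In \emph{FOCS}, 2009.
\bibitem[T\v Z16]{TZ16} J. Thapper and S. \v Zivn\'y. The complexity of finite-valued CSPs. \emph{Journal of the ACM}, 63, 2016.
\bibitem[Vel23]{Vel23} N. Veldt. Optimal LP rounding and linear-time approximation algorithms for clustering edge-colored hypergraphs. In \emph{ICML}, 2023. arXiv:2208.06506.
\bibitem[Von13]{Von13} J. Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing}, 42, 2013.
\bibitem[Yos11]{Yos11} Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. In \emph{STOC}, 2011.
\bibitem[Zha26]{Zha26} G. Zhang. The optimal sample complexity of pointwise replicable agnostic learning. arXiv:2610.25062, 2026.
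\end{thebibliography}

\appendix

\section{Additional Loss Families}

We compute the remaining entries of Table~\ref{tab}. As everywhere in the paper, the learner must output a labeling of individual points by elements of $Q$.

\begin{proposition}\label{prop:examples}
The best factor for approximately or pointwise replicable learning is:
\begin{enumerate}
\item $k$ for multiple-instance learning \cite{DLL97}, where $q=2$ and $\ell_y(c)=\ind[\max_jc_j\ne y]$ for $y\in\{0,1\}$;
\item $q/2$ for pairwise ranking, where $\ell(c_1,c_2)=\ind[c_1<c_2]+\frac12\ind[c_1=c_2]$;
\item $\infty$ for label proportions, where $q=2$ and $\ell_y(c_1,c_2)=\ind[c_1+c_2\ne y]$ for $y\in\{0,1,2\}$.
\end{enumerate}
Each lower bound holds for a class of Natarajan dimension at most two.
\end{proposition}

\begin{proof}
For each lower bound we give a template of multiplicity one and apply Theorem~\ref{thm:template}. For each upper bound we round a fractional solution $\mu$ and apply Corollary~\ref{cor:factor}.

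\paragraph{Multiple-instance learning.}
Let $\Z_k$ shift the first coordinate of $Y=\Z_k\times[k]$, and let $f(s,j):=\ind[s=0]$. For a uniform $s$, the instance applies $\ell_1$ to $((s+j,j))_{j\in[k]}$ or $\ell_0$ to $((s,j))_{j\in[k]}$, with equal probability. Then $\err_\nu(f)=1/(2k)$. Under an invariant profile, both kinds of bag have the same distribution of labels, so $\sym(\nu)=1/2$.

For the upper bound, let $p(v)$ be the mass that $\mu(v)$ puts on $1$. Draw $\theta$ uniformly from $[0,1/k]$, and label $v$ by $\ind[p(v)>\theta]$. A negative bag fails with probability at most $k\max_jp(v_j)\le k\check\ell_0$. A positive bag fails with probability $(1-k\max_jp(v_j))_+\le(1-\sum_jp(v_j))_+\le\check\ell_1$.

\paragraph{Ranking.}
Let $\Z_q$ act on $Y=\Z_q$ by shifts, let $f$ be the identity, and apply $\ell$ to $(s+1,s)$ for a uniform $s$. Then $\err_\nu(f)=1/q$. Under an invariant profile the two labels are independent and identically distributed, so $\sym(\nu)=1/2$.

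For the upper bound, label every $v$ by the same uniformly random quantile of $\mu(v)$. Let $n(c_1,c_2)$ count the $j\in Q$ with $c_1\le j\le c_2$, so that $\ell\le n/2\le(q/2)\ell$. Our rounding gives
\[
\Pr[c_1\le j\le c_2]=(\Pr[c_1\le j]+\Pr[c_2\ge j]-1)_+,
\]
which is the least value possible under any coupling. It therefore minimizes $\E\,n$, and its expected loss is at most $(q/2)\check\ell$.

\paragraph{Label proportions.}
Let $\Z_2$ act on itself, let $f$ be the identity, and apply $\ell_1$ to $(s,s+1)$ for a uniform $s$. Then $\err_\nu(f)=0$, while $\sym(\nu)=\min_p\big(p^2+(1-p)^2\big)=1/2$. So approximately replicable learning fails here even on realizable distributions.
\end{proof}

\section{Omitted Proofs}\label{app:select}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $\Lambda_j:=\E_\D\lambda_j$, and let $\hat\Lambda_j$ be the empirical mean on the $s$ fresh examples. Draw shared independent exponential random variables $(E_j)_{j\in J}$ of rate one. Select the $j$ that minimizes $E_j/w_j$, where $w_j:=e^{-b\hat\Lambda_j}$. This chooses $j$ with probability $w_j/\sum_iw_i$, as in the exponential mechanism \cite{MT07}.

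\paragraph{Accuracy.}
The probability that $\hat\Lambda_{\hat\jmath}>\min_j\hat\Lambda_j+\alpha/2$ is at most $|J|e^{-b\alpha/2}=\beta/2$. Also $s\alpha^2/8\ge16\ln2\cdot\ln^2(2|J|/\beta)\ge\ln(4|J|/\beta)$. By Hoeffding's inequality, $\max_j|\hat\Lambda_j-\Lambda_j|\le\alpha/4$ except with probability $2|J|e^{-s\alpha^2/8}\le\beta/2$. Outside these two events, $\Lambda_{\hat\jmath}\le\min_j\Lambda_j+\alpha$.

\paragraph{Replicability.}
Let $\Delta:=\max_j|\hat\Lambda_j-\hat\Lambda_j'|$. Integrating the assumption over $z\sim\D$ gives $\E\max_j|\Lambda_j-\Lambda_j'|\le\rho/(4b)$. In each run, the sub-Gaussian maximal inequality gives
\[
\E\max_j|\hat\Lambda_j-\Lambda_j|\le\sqrt{\ln(2|J|)/(2s)}\le\rho/(8b).
\]
Thus $\E\Delta\le\rho/(2b)$. Now condition on the empirical means. Both runs select $j$ if $e^{2b\Delta}E_j/w_j<E_i/w_i$ for all $i\ne j$. This event has probability
\[
\frac{e^{-2b\Delta}w_j}{e^{-2b\Delta}w_j+\sum_{i\ne j}w_i}\ge e^{-2b\Delta}\frac{w_j}{\sum_iw_i}.
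\]
Summing over $j$, the runs agree with probability at least $e^{-2b\Delta}\ge1-2b\Delta$. Taking expectations completes the proof.
\end{proof}

\end{document}
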